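# Free Discontinuity Regression Can Fail to Have a Solution: Cantor Minimizers on a Ring-Shaped Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free Discontinuity Regression minimizes a convexified Mumford–Shah functional over special functions of bounded variation (SBV) and reports a level set of the solution. We show that the population program need not have a solution. In every dimension $d\ge2$ we construct a smooth regression function, a ring-shaped support and a nearly uniform design, and determine the unique minimizer over all of BV for an interval of jump penalties. For uncountably many penalties it is a Cantor-type function with no jump set. The infimum over SBV is then not attained, and every thresholded surface has a discontinuity set of infinite measure. The same model has solutions with any prescribed finite number of layers, each on an interval of penalties.

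## 1 Introduction

Convexification is meant to make the estimation of unknown discontinuities well posed. Free Discontinuity Regression (FDR), due to Gunsilius and Van Dijcke (2025), lifts the Mumford–Shah functional to a convex program in one more dimension. Their Proposition 1 asserts that this program has an SBV solution. Their identification theorem states that the jump set of the solution approaches the true graph as the fidelity weight $\lambda$ diverges. We ask how much of this structure is present at finite $\lambda$.

### Existing approaches

- **Exactness.** The lifting is due to Alberti, Bouchitté and Dal Maso (2003) and was made computational by Pock et al. (2009). Chambolle (2001) proved exactness in one dimension; see also Carioni (2016). Morini (2002) constructed calibrations for large $\lambda$ and regular discontinuities.
- **Inexactness.** The closest result is that of Carioni and Patrini (2026). For the functional without a regression term, with crack-tip boundary data, they construct a lifted competitor that beats every subgraph. This rules out binary solutions, but leaves the minimizer, and whether it lies in SBV, undetermined.
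- **Methods.** We use the ordering and mode-locking ideas of Aubry–Mather theory (Aubry and Le Daeron, 1983; Mather, 1990) and its link with optimal transport (Bernard and Buffoni, 2007). Viewing fractional solutions as configurations on a covering space is familiar from Brakke (1995) and Koetter and Vontobel (2003).

### Our contribution

- We solve the lifted program in a model where it is not exact. Its minimizer can have a purely Cantor derivative, so the existence assertion above is false as stated.
- If the support may have infinitely many components, existence can fail along a sequence $\lambda\to\infty$ under the identification assumptions.
- Thresholding can produce any positive number of discontinuities, or infinitely many, from one smooth regression function.

All proofs are in the appendices.

## 2 Free Discontinuity Regression

### 2.1 Regression framework

Let $f(x)=\mathbb E[Y\mid X=x]$, where $X$ has density $f_X$ on a bounded open set $\mathcal X\subset\mathbb R^d$. The population Mumford–Shah functional is
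$$MS(u)=\lambda\int_{\mathcal X}(u-f)^2f_X+\int_{\mathcal X}|\nabla u|^2f_X+\nu\,\mathcal H^{d-1}(S_u),$$
where $S_u$ is the discontinuity set of $u$.

### 2.2 Multivariate discontinuities

The derivative of a BV function $v$ consists of an absolutely continuous part $\nabla v$, a jump part carried by the jump set $J_v$, and a Cantor part $D^cv$. The function is in SBV if $D^cv=0$.

Let $\bar C$ consist of all $v:\mathcal X\times\mathbb R\to[0,1]$ of finite total variation with $v(x,-\infty)=1$ and $v(x,+\infty)=0$ for almost every $x$. Let $C=\{v\in\bar C:D^cv=0\}$.

### 2.3 Convexifying the problem

Let $K$ be the set of $p=(p^x,p^t)\in C_0(\mathcal X\times\mathbb R;\mathbb R^{d+1})$ with
$$p^t\ge\frac{|p^x|^2}{4f_X}-\lambda f_X(t-f)^2,\qquad\Big|\int_{t_1}^{t_2}p^x(x,t)\,dt\Big|\le\nu\quad\text{for all }x,t_1,t_2 .$$
The FDR program is
$$\inf_{v\in C}E(v),\qquad E(v)=\sup_{p\in K}\int p\cdot Dv. \tag{1}$$
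Write $1_u$ for the indicator of $\{t<u(x)\}$. For $u\in SBV$ and $p\in K$ we have $\int p\cdot D1_u\le MS(u)$, and the same holds on subdomains (Alberti et al., 2003, Lemma 3.2).

## 3 Properties of the population program

### 3.1 Existence

A *ring* is a planar domain formed by joining two half-annuli with two rectangles of the same width.

**Theorem 1.** *Let $d\ge2$, $\lambda=1$ and $\delta_0>0$. There exist*

- *a ring $R$ and a function $f\in C^\infty(\bar{\mathcal X})$, where $\mathcal X=R\times(0,1)^{d-2}$,*
- *a Hölder continuous density on $\bar{\mathcal X}$ with $\max f_X\le(1+\delta_0)\min f_X$,*
- *an interval $I\subset(0,\infty)$ and a continuous nonincreasing surjection $\omega:I\to(0,1]$,*

*such that $E$ has a unique minimizer $v_\nu$ in $\bar C$ for each $\nu\in I$, and the following hold.*

1. *If $\omega(\nu)=m/n$ in lowest terms, then $v_\nu=\frac1n\sum_{i=1}^n1_{u_i}$ for SBV functions $u_1<\dots<u_n$. Each rational value is taken on a nondegenerate interval of penalties.*
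2. *If $\omega(\nu)$ is irrational, then $v_\nu$ is continuous, and is locally constant outside a closed Lebesgue-null set. Thus $J_{v_\nu}=\emptyset$ and $Dv_\nu=D^cv_\nu$. The infimum in (1) equals $E(v_\nu)$ and is not attained.*

In the second case there is a minimizing sequence in $C$ with bounded total variation. Adding a constraint $|Dv|\le c$ with $c$ large therefore does not restore existence.

The mechanism is that $E$ admits surfaces that wind around the ring several times before closing up. The number $\omega$ is the optimal number of jumps per turn. When it is irrational, the surface never closes.

### 3.2 Identification

The identification theorem of Gunsilius and Van Dijcke uses the following conditions.

**Assumption 1.** The density $f_X$ is bounded away from zero and infinity. The function $f$ is bounded and in SBV, with $\int|\nabla f|^2+\mathcal H^{d-1}(S_f)<\infty$.

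**Assumption 2.** Every ball centered on $S_f$ meets $S_f$ in positive $\mathcal H^{d-1}$-measure. The function $f$ is Lipschitz on every set at positive distance from $S_f$.

The model of Theorem 1 satisfies both. These conditions do not guarantee solutions even for large $\lambda$.

**Corollary 1.** *For every $d\ge2$ and $\nu>0$ there is a model satisfying Assumptions 1 and 2, with $\mathcal X$ bounded and having countably many components, for which (1) has no solution along a sequence $\lambda_k\to\infty$.*

### 3.3 Obtaining the boundary

For $\theta\in(0,1)$ put $u^\theta(x)=\sup\{t:v_\nu(x,t)>\theta\}$. FDR uses $\theta=1/2$.

**Theorem 2.** *In the model of Theorem 1, let $\theta\in(0,1)$.*

1. *If $\omega(\nu)=m/n$ in lowest terms, then $S_{u^\theta}$ consists of exactly $m$ parallel cross-sections of $\mathcal X$. If $n$ is even, the level set $\{v_\nu=1/2\}$ has nonempty interior in $\mathbb R^{d+1}$.*
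2. *If $\omega(\nu)$ is irrational, then $u^\theta$ jumps across infinitely many such cross-sections, and $\mathcal H^{d-1}(S_{u^\theta})=\infty$.*

## 4 Conclusion

- A general existence theory for FDR must allow Cantor parts.
- At finite $\lambda$, the minimizer over BV need not have a jump set, and its thresholded surfaces need not have finite Mumford–Shah energy.
- Our construction uses the hole in the support. We do not settle existence on a cube, and we do not claim that the penalties with irrational $\omega$ have positive measure.

## Appendix A. Construction of the design

We first choose a weight that makes the bends of the ring act exactly like straight segments.

**Lemma A.** *Let $0<\delta\le1/100$ and $T\ge1$. There are a ring $R$ with rectangles of size $6T\times w$, a number $L>12T$, and functions $\sigma\in C^{1/2}(\bar R)$, $z\in C^1(\bar R)$, $s\in C^1(\bar R;\mathbb R/L\mathbb Z)$ with the following properties.*

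1. *The gradients $\nabla s,\nabla z$ are tangent to $\partial R$, and in distributions*
$$\operatorname{div}(\sigma\nabla s)=0,\qquad \operatorname{div}(\sigma\nabla z)=\sigma z(|\nabla s|^2-1). \tag{2}$$
2. *On the rectangles, $\sigma=z=1$ and $s$ is the longitudinal coordinate. On the first rectangle $s$ ranges over $[-3T,3T]$, and the second is centered at $s=L/2$. One turn increases $s$ by $L$.*
3. *The quantities $|\sigma-1|$, $|z-1|$, $|\nabla z|$ and $|\nabla s-\mathbf e|$ are at most $\delta$, where $\mathbf e$ is the unit field parallel to the walls.*

*Proof. Step 1: equations for a small bend.* In this proof $(x,y)\in Z=[0,1]\times(\mathbb R/2\mathbb Z)$, all functions are even in $y$, and $\gamma=1/2$. Consider the Banach spaces
$$\mathcal Y_1=\{\eta\in C^\gamma:\ x\eta\in C^{1,\gamma},\ \eta|_{x=0}=0\},$$
$$\mathcal Y_2=\{\zeta\in C^{2,\gamma}:\ \zeta|_{x=0}=\zeta_x|_{x=0}=\zeta_x|_{x=1}=0\}.$$
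The product $\nabla\eta\cdot\nabla\zeta=(x\nabla\eta)\cdot(\nabla\zeta/x)$ is a bounded bilinear map from $\mathcal Y_1\times\mathcal Y_2$ to $C^\gamma$.

For small $\eta$, let $s_\eta$ solve $\operatorname{div}(e^\eta\nabla s_\eta)=0$ with $s_\eta=x$ on $\partial Z$. By Schauder estimates, $s_\eta\in C^{1,\gamma}$ depends smoothly on $\eta$. Put $a=e^{\epsilon|y|}$ for $|y|\le1$. We solve
$$\ell\,\partial_xs_\eta|_{x=0}-a=0,\qquad \Delta\zeta+\nabla\eta\cdot\nabla\zeta-(1+\zeta)(\ell^2|\nabla s_\eta|^2-a^2)=0. \tag{3}$$
The left sides define a smooth map into $C^\gamma(\mathbb R/2\mathbb Z)\times C^\gamma(Z)$, which vanishes at $(\eta,\ell,\zeta,\epsilon)=(0,1,0,0)$. Its derivative there in the first three variables is
$$(\eta,\dot\ell,\zeta)\mapsto\big(\dot\ell+\tau_x|_{x=0},\ \Delta\zeta-2\dot\ell-2\tau_x\big),\qquad \Delta\tau=-\eta_x,\quad\tau|_{\partial Z}=0.$$

*Step 2: a bounded right inverse.* Given a target $(g_1,g_0)$, solve $\Delta\zeta_0=g_0$ with $\zeta_0|_{x=0}=\partial_x\zeta_0|_{x=1}=0$. Put $g_2=-\partial_x\zeta_0|_{x=0}\in C^{1,\gamma}$. Writing $\zeta=\zeta_0+\zeta_1$, we need
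$$\Delta\zeta_1=2\dot\ell+2\tau_x,\qquad\partial_x\zeta_1|_{x=1}=0,\qquad(\zeta_1,\ \partial_x\zeta_1,\ \dot\ell+\tau_x)|_{x=0}=(0,g_2,g_1).$$
For constant $g_1,g_2$, take $\dot\ell=-g_2/2$ and $\eta=2(g_1-\dot\ell)x$, and integrate in $x$.

For $g_1,g_2$ of mean zero, take $\dot\ell=0$ and
$$\zeta_1=2\Psi_{xx},\qquad\tau=\Delta\Psi_x,\qquad\eta=-\Delta^2\Psi,$$
with $\Psi$ vanishing near $x=1$. Both differential equations hold identically. All conditions at $x=0$ hold if the traces $\psi_j=\partial_x^j\Psi|_{x=0}$ satisfy
$$\psi_4=g_1,\quad\psi_3=g_2/2,\quad\psi_2=0,\quad\psi_1''=-g_2/2,\quad\psi_0''''=-g_1 .$$
These equations have mean-zero solutions $\psi_j\in C^{4-j,\gamma}$.

To extend them, choose an even kernel $\varkappa\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders one to four. Set $M\psi(x,y)=\int \varkappa(r)\psi(y-xr)\,dr$, and let $\Psi$ be $\sum_jx^jM\psi_j/j!$, cut off away from $x=0$. It has the required traces: for smooth data $M\psi=\psi+O(x^5)$, and the general case follows by approximation.

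Both $x\partial_xM\psi$ and $x\partial_yM\psi$ have the same form as $M\psi$, with different kernels. Each factor $x$ therefore gains one derivative, so $\Psi\in C^{4,\gamma}$ and $x\Psi\in C^{5,\gamma}$. Hence $\eta\in\mathcal Y_1$ and $\zeta\in\mathcal Y_2$, with bounded linear dependence on the data.

The implicit function theorem now gives solutions of (3) tending to $(0,1,0)$ as $\epsilon\to0$.

*Step 3: assembly.* Set $\sigma=e^\eta$, $z=1+\zeta$, $s=\ell s_\eta$, and $\epsilon=\pi/(2N)$ with $N$ a large integer. Reflect $\sigma,z$ evenly and $s-\ell$ oddly across $x=1$. Repeat this block on $0\le x\le2N$, increasing $s$ by $2\ell$ each time.

The map $\epsilon^{-1}e^{\epsilon y}(\sin\epsilon x,\cos\epsilon x)$ takes $[0,2N]\times[0,1]$ onto a half-annulus, with conformal factor $a$. It transforms the equations into (2). Evenness in $y$ gives tangency to the walls. At both ends, $\sigma=z=1$, $\nabla z=0$ and $\nabla s=\mathbf e$. We may therefore join two copies to the rectangles. All fluxes are continuous across the seams, so (2) holds throughout. Property 3 holds for large $N$. ∎

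If $y$ now denotes distance to the inner wall, then $(s,y)$ are global $C^1$ coordinates on $\bar R$. The flux of $\sigma\nabla s$ through every level set of $s$ is $w$. By the coarea formula,
$$s\text{ maps the measure }\sigma|\nabla s|^2dx\text{ to }w\,ds. \tag{4}$$

## Appendix B. A one-dimensional problem

Throughout, $T$ is large and $L>12T$. The notation $o(1)$ refers to $T\to\infty$, uniformly in the other parameters.

Choose a smooth, odd, $L$-periodic function $F$ as follows. It equals $Ts$ on $[0,1/(2T)]$, increases to $1$ at $2/T$, and equals $1$ up to $T$. It then decreases to zero on $[T,2T]$ with $|F'|\le2/T$, and vanishes on $[2T,L/2]$.

Let $J=[-1/(2T),1/(2T)]$. Call the intervals $J+kL$ *sites*, and let $\Lambda$ be their union. Put $u_0=\frac12e^{-|\cdot|}*F$ and $q=u_0'$. Then
$$q(s)=\tfrac12\int_0^\infty e^{-r}\big(F(s+r)-F(s-r)\big)dr,\qquad q'=u_0-F.$$
Thus $|q|\le1$ and $|q'|\le2$. On $\Lambda$ we have $u_0=o(1)$ and $q=1+o(1)$. We consider
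$$\nu\in[7/4,\nu_c),\qquad\nu_c=2\max_Jq^2=2+o(1).$$
Let $\kappa$ be continuous and $L$-periodic, with $3/2\le\kappa\le\nu$, $\kappa=\nu$ on $[-2T,2T]$ and $\kappa=3/2$ on $[3T,L-3T]$.

A *path* is a piecewise $H^1$ function $g$ with locally finitely many jumps, called *cuts*. Its energy on an interval is
$$\int \big(g'^2+(g-F)^2\big)+\sum_{\text{cuts }a}\kappa(a).$$
Let $c_{a,b}(\alpha,\beta)$ be the least energy on $[a,b]$ with end values $\alpha,\beta$, where a mismatch at an end counts as a cut. The minimum is attained, since the energy bounds the number of cuts. It is continuous in $(a,b,\alpha,\beta)$ for $a<b$, as one sees by reparametrizing a path affinely and adding an affine function. Write $c=c_{-L/2,L/2}$.

**Lemma B.1.** *For $|\alpha|,|\beta|\le1$, an optimal path for $c(\alpha,\beta)$ has at most one cut. Such a cut $a$ is interior to $J$, and*
$$g(a\pm)=\pm1+o(1),\qquad 2F(a)=g(a-)+g(a+). \tag{5}$$

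*Proof.* Replace $F$ by $\operatorname{sign}s$ on $|s|\le2/T$, and interpolate optimally to $\alpha,\beta$ on the two outer segments of length $T$. This path costs $\nu+\alpha^2+\beta^2+o(1)$.

For any path, the left outer segment costs at least $\alpha^2\tanh T$ if uncut, and at least $3/2\ge\alpha^2+1/2$ if cut. The right segment is similar. If $[-T,T]$ is uncut it costs at least $2-o(1)\ge\nu-o(1)$, because the minimum with $\operatorname{sign}s$ in place of $F$ is $2\tanh T$. Each cut in $[-T,T]$ costs $\nu$.

An optimal path therefore has no cut outside $[-T,T]$ and at most one inside. If there is one, at $a\ge0$ say, the integral part of the energy on $[-T,T]$ is $o(1)$. Then $g=-1+o(1)$ on $(-1,\min(a,1))$. This forces $a=o(1)$ and $g=1+o(1)$ on $(a,1)$.

First variations give $g'(a\pm)=0$ and $(g(a-)-F(a))^2=(g(a+)-F(a))^2$. This proves (5). Hence $F(a)=o(1)$, and $a$ is interior to $J$. ∎

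### Ground paths

Since $c$ is continuous on $[-1,1]^2$, there are a number $\mathcal A=\mathcal A(\nu)$ and a continuous function $\varphi$ with
$$\min_{|\alpha|\le1}\{\varphi(\alpha)+c(\alpha,\beta)\}=\varphi(\beta)+\mathcal A\qquad(|\beta|\le1).$$
This is the additive eigenvalue theorem (Chou and Duffin, 1987), a consequence of Schauder's fixed point theorem.

Put $s_k=(k-\frac12)L$. For a path with $|g|\le1$, define the defects
$$D_k(g)=\text{energy on }[s_k,s_{k+1})-\mathcal A-\varphi(g(s_{k+1}-))+\varphi(g(s_k-))\ \ge0.$$
A *ground path* is one whose defects all vanish. Backward iteration of the eigenvalue equation and compactness produce a ground path. Call a random path *stationary* if its law is invariant under translation by $L$. Telescoping gives two facts.

- **Averaging.** A stationary random path has mean energy at least $\mathcal A$ per period, with equality exactly when it is almost surely a ground path. Paths exceeding $1$ in absolute value are first truncated, which strictly lowers their energy.
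- **Exchange.** Suppose two paths bounded by $1$ arise from two ground paths by exchanging their right tails and making changes on a bounded interval. Then the total energy does not decrease. If it is unchanged, both new paths are ground paths. In particular, ground paths minimize energy under local changes.

Between consecutive cuts $a<b$, a ground path is therefore the Neumann solution
$$g_{ab}=u_0-r_{ab}',\qquad\text{where } r_{ab}''=r_{ab},\quad r_{ab}=q\text{ at }a\text{ and }b.$$
By orthogonality, its energy $h(a,b)$ is that of $u_0$ minus $\int_a^b(r_{ab}^2+r_{ab}'^2)$. For $a,b$ in different sites this gives
$$h(a,b)=\int_a^b\big(q^2+(u_0-F)^2\big)-q(a)^2-q(b)^2+W(a,b), \tag{6}$$
$$W(a,b)=\frac{2q(a)q(b)-e^{a-b}(q(a)^2+q(b)^2)}{\sinh(b-a)}=(4+o(1))e^{a-b}.$$

Let $\Omega=(J\sqcup\{\emptyset\})^{\mathbb Z}$ be the compact space of cut sets in $\Lambda$ with at most one cut per site. Identify each with its path of Neumann solutions, using the bounded solution on unbounded intervals. These paths are bounded by $1$, and each $D_k$ is continuous on $\Omega$. The ground paths thus form a nonempty compact shift-invariant subset of $\Omega$. In particular, they carry a stationary law.

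Let $\mathcal A_0$ be the energy of $u_0$ per period. By (6), sparse periodic cuts at a maximizer of $q^2$ on $J$ show that $\mathcal A<\mathcal A_0$. So $u_0$ is not a ground path. By compactness, there is $N_0=N_0(\nu)$ such that every ground path has a cut among any $N_0$ consecutive sites.

**Lemma B.2.** *Let $a<b$ be interior points of different sites.*

1. *We have $g_{ab}'>0$ on $\Lambda\cap(a,b)$.*
2. *If $a<a'<b'<b$, with $a',b'$ also interior to different sites, then*
$$h(a,b')+h(a',b)<h(a,b)+h(a',b').$$

*Proof.* Put $\xi=e^{2s}$ and $A(\xi)=e^sq(s)$ for $s\in\Lambda$, and interpolate $A$ linearly between sites. On site $k$,
$$A'(\xi)=\tfrac12e^{-s}(q+q')\in e^{-kL}[1/5,4/5].$$
The derivative of this expression in $s$ is $-e^{-s}F'/2<0$. Between sites $k-1$ and $k$, the slope is $(1+o(1))e^{-kL}$. So $A$ is concave, and strictly concave on sites.

As a function of $\xi$, $e^sr_{ab}$ is the chord of $A$ between $\xi_1=e^{2a}$ and $\xi_2=e^{2b}$. Since $g_{ab}'=q-r_{ab}$, the first claim follows.

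Let $\mu$ be the slope of this chord. Then
$$\int_a^b(r_{ab}^2+r_{ab}'^2)=2\mu^2(\xi_2-\xi_1)+q(a)^2-q(b)^2.$$
Up to terms depending on one endpoint only, $h$ therefore equals $-2\mu^2(\xi_2-\xi_1)$. The mixed derivative of this function of $(\xi_1,\xi_2)$ is, almost everywhere,
$$-4\,\frac{(A'(\xi_1)-\mu)(\mu-A'(\xi_2))}{\xi_2-\xi_1}.$$
It is negative whenever $A$ is not affine on $[\xi_1,\xi_2]$. Integrating over $[e^{2a},e^{2a'}]\times[e^{2b'},e^{2b}]$ proves the second claim. ∎

**Lemma B.3.** *The cuts of two distinct ground paths strictly alternate. At each point, the path cut more recently is strictly higher. The same holds for one-sided limits.*

*Proof.* Suppose $g,\tilde g$ share a cut $a$. Exchanging their tails at $a$ gives ground paths, so (5) implies $g(a+)=\tilde g(a+)$. Both derivatives vanish there. The paths therefore agree until the next cut $b$ of either. Both left derivatives vanish at $b$, so by Lemma B.2(1), $b$ is a cut of both. Induction in both directions gives $g=\tilde g$.

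If there is no common cut and alternation fails, some consecutive cuts $a',b'$ of one path lie strictly between consecutive cuts $a,b$ of the other. Replacing the two pieces by $g_{ab'}$ and $g_{a'b}$ exchanges the tails. By Lemma B.2(2) it lowers the energy, which is impossible.

Finally, let $a<\tilde a<b<\tilde b$ be alternating consecutive cuts of $g,\tilde g$. On $[\tilde a,b]$, the difference $U=g_{\tilde a\tilde b}-g_{ab}$ solves $U''=U$, with $U'(\tilde a)<0<U'(b)$. It is thus a positive multiple of a translate of $\cosh$. ∎

**Lemma B.4.** *The ground paths carry exactly one stationary law $\mathbb P_\nu$. Let $\omega=\omega(\nu)>0$ be its mean number of cuts per period.*

1. *The number $N_k$ of cuts of any ground path in $k$ consecutive sites satisfies $|N_k-k\omega|\le1$.*
2. *If $\omega=m/n$ in lowest terms, $\mathbb P_\nu$ is uniform on a shift orbit of $n$ paths. Otherwise it has no atoms.*
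3. *The set $\Sigma$ of all cuts of ground paths is closed and null. The union of their graphs, completed by vertical segments at cuts, has null closure in $\mathbb R^2$.*

*Proof.* Code a ground path by the binary sequence of sites where it is cut. By alternation, applied also to shifts, the codes are *balanced*: any two blocks of equal length contain numbers of ones differing by at most one. Averaging under any stationary law gives (1), with the same $\omega$ for every such law.

We use two classical facts (Morse and Hedlund, 1940; Lothaire, 2002, Chapter 2). A balanced family of sequences has at most $k+1$ blocks of length $k$. The balanced sequences of frequency $\omega$ carry a unique stationary law, namely that of
$$\big(\lfloor(k+1)\omega+V\rfloor-\lfloor k\omega+V\rfloor\big)_{k\in\mathbb Z},\qquad V\text{ uniform on }[0,1].$$

Suppose two ground paths have the same code on sites $-k,\dots,k$. Let $d_j$ be the distances between their corresponding cuts. On $\Lambda$ we have $F'=T$. By the formula for $g_{ab}$, the sum $g(a-)+g(a+)$ is Lipschitz in $a$ and its two neighboring cuts, with an absolute constant $C_0$. Except at the first and last of these cuts, (5) gives
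$$2Td_j\le C_0(d_{j-1}+d_j+d_{j+1}).$$
For large $T$ this implies $d_j\le\frac12\max(d_{j-1},d_{j+1})$. In any fixed bounded window, the cuts therefore differ by $O(2^{-k/N_0})$.

Hence the coding is injective, which proves uniqueness and (2). Moreover, the completed graphs over one period lie within $O(2^{-k/N_0})$ of at most $2k+2$ curves of bounded length. The cuts lie within that distance of at most $2k+2$ points. Letting $k\to\infty$ proves nullity, and $\Sigma$ is closed by compactness. ∎

**Lemma B.5.** *The function $\omega$ is continuous and nonincreasing from $[7/4,\nu_c)$ onto $(0,1]$. It takes each rational value on a nondegenerate interval.*

*Proof.* Abbreviate $\omega=\omega(\nu)$ and $\omega'=\omega(\nu')$. At penalty $\nu$, the law $\mathbb P_{\nu'}$ has mean energy $\mathcal A(\nu')+(\nu-\nu')\omega'$. Also $\mathcal A(\nu')\le\mathcal A(\nu)+(\nu'-\nu)\omega$. The defects at penalty $\nu$ therefore satisfy
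$$0\le\mathbb E_{\nu'}D_k\le(\nu-\nu')(\omega'-\omega). \tag{7}$$
This proves monotonicity.

Let $\nu_j\to\nu$ and $\omega_j=\omega(\nu_j)$. Suppose an event $B\subset\Omega$ depends on finitely many letters of the code, and $\mathbb P_{\nu_j}(B)\ge|\omega_j-\omega|>0$. Conditionally on $B$, each defect has mean at most $|\nu_j-\nu|$. Taking a weak limit of the conditional laws shows that $B$ contains a ground path for $\nu$.

If $|\omega_j-\omega|\ge\epsilon>0$, choose $k>2/\epsilon$ and $B=\{|N_k-k\omega|>1\}$. Then $\mathbb P_{\nu_j}(B)=1$, contradicting Lemma B.4(1). So $\omega$ is continuous.

For $\nu\le15/8$, inserting a cut at an empty site changes the energy by $\nu-2+o(1)<0$, by (6). Hence $\omega=1$ there. Next, since $\mathcal A<\mathcal A_0$, (6) shows that some consecutive cuts of a ground path satisfy $W(a,b)<\nu_c-\nu$. As $\nu\uparrow\nu_c$ this gap diverges, so $\omega\to0$ by Lemma B.4(1).

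Finally, suppose $m/n<1$ is taken at only one penalty $\nu$. Approach $\nu$ from each side and put $B_\pm=\{\pm(N_n-m)\ge1\}$. Since $|N_n-m|\le n$ and $\mathbb E_{\nu_j}(N_n-m)=n(\omega_j-\omega)$, the corresponding event has probability at least $|\omega_j-\omega|$. Both events therefore contain ground paths for $\nu$, contradicting balance. ∎

## Appendix C. Solving the lifted program

Fix $T$ as in Appendix B, and apply Lemma A with $\delta$ small in terms of $\delta_0$. Extend all functions constantly in $x_3,\dots,x_d$. Set
$$f=F(s),\qquad\rho=\sigma z^2,\qquad f_X=\rho\Big/\!\int\rho .$$
The function $f$ is smooth, since it vanishes outside the middle of the first rectangle. Multiplying $f_X$ and $\nu$ by a common constant multiplies $E$ by that constant. We therefore work with $\rho$ in place of $f_X$, and with $\nu\in[7/4,\nu_c)$.

**Proposition C.** *If $G$ has law $\mathbb P_\nu$, the unique minimizer of $E$ in $\bar C$ is*
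$$v_\nu(x,t)=\mathbb P_\nu\big(G(s(x))>z(x)t\big),\qquad\text{and}\quad E(v_\nu)=w\mathcal A(\nu).$$

*Proof. Step 1: upper bound.* Stationarity makes $v_\nu$ well defined. Slit $\mathcal X$ along $s=L/2$ and put $u=G(s)/z$, so that $v_\nu=\mathbb E1_u$. Across the slit, $v_\nu$ is also an average of subgraph indicators of smooth functions. Hence $Dv_\nu$ does not charge the slit.

Away from the cuts, (2) gives
$$\rho|\nabla u|^2+\rho(u-f)^2=\sigma|\nabla s|^2\big(G'^2+(G-F)^2\big)-\operatorname{div}(\sigma z^{-1}G^2\nabla z).$$
The last field is tangent to the walls and vanishes on the rectangles, so its divergence integrates to zero. Each cut is a flat cross-section of measure $w$. By (4),
$$E(v_\nu)\le\mathbb E\,MS(u)=w\mathcal A,$$
with $MS$ evaluated on the slit domain.

*Step 2: test fields.* Let $v\in\bar C$ have finite energy. Testing with $(0,p^t)$, $p^t\ge0$, shows that $-D_tv(x,\cdot)$ is a probability measure for almost every $x$.

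Let $\vartheta$ be smooth, odd, nondecreasing and $1$-Lipschitz, equal to the identity on $[-2,2]$, constant on $[4,\infty)$, and bounded by $3$. Let $\mu_x$ be the image of $-D_tv(x,\cdot)$ under $t\mapsto g=z(x)\vartheta(t)$. It is supported in $[-4,4]$.

Take smooth functions $S(s,g)$ and $b(g)$, with $S$ being $L$-periodic in $s$. Take a compactly supported continuous field $B(x)$ with continuous divergence. Define
$$Q(x,g)=\sigma S(s,g)\nabla s+b(g)B(x),\qquad P(x,t)=Q(x,zt)-t^2\sigma z\nabla z.$$
Expanding and using (2), we find at $g=zt$ that
$$\rho(t-f)^2-\operatorname{div}_xP-\frac{|P_t|^2}{4\rho}=\sigma|\nabla s|^2(g-F)^2-\operatorname{div}_xQ-\frac{|Q_g|^2}{4\sigma}.$$

Suppose $P(x,\cdot)$ has oscillation at most $\nu$ on $[-3,3]$. Then
$$p^x=\partial_t[P(x,\vartheta(t))],\qquad p^t=|p^x|^2/(4\rho)-\rho(\vartheta(t)-f)^2$$
is bounded, continuous and satisfies the constraints defining $K$. Multiplying it by cutoffs in $x$, and by cutoffs in $t$ equal to one on $[-4,4]$, gives elements of $K$. So $E(v)\ge\int p\cdot Dv$ by dominated convergence.

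Since $P$ is tangent to $\partial\mathcal X$, integration by parts (Alberti et al., 2003, Lemma 2.4) and $|\vartheta'|\le1$ yield
$$E(v)\ge\iint\Big[\sigma|\nabla s|^2(g-F)^2-\operatorname{div}_xQ-\frac{|Q_g|^2}{4\sigma}\Big]d\mu_x\,dx. \tag{8}$$

Call $S$ *admissible* if $S(s,\cdot)$ has oscillation at most $\kappa(s)$ on $[-4,4]$. For admissible $S$ and $B=0$, the oscillation of $P$ is at most $\nu$ on the rectangles. On the bends it is at most $(1+\delta)^2(3/2+9\delta)<7/4$. So (8) applies.

By (4), the image of $w^{-1}\sigma|\nabla s|^2d\mu_x\,dx$ under $(x,g)\mapsto(s,g)$ has the form $d\bar\mu_s\,ds$, with probability measures $\bar\mu_s$. Thus
$$\frac{E(v)}w\ge E_1(v):=\sup_{S\text{ admissible}}\iint\big[(g-F)^2-S_s-S_g^2/4\big]d\bar\mu_s\,ds. \tag{9}$$

*Step 3: lower bound.* Fix $a\notin\Sigma$ that is a Lebesgue point of $s\mapsto\int b\,d\bar\mu_s$ for every continuous $b$. Almost every $a$ qualifies.

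Suppose $S$ is smooth on $[a,a+L]\times[-4,4]$, obeys the oscillation bound, and satisfies $S_s+S_g^2/4\le(g-F)^2+\epsilon$. Multiply it by cutoffs that vanish near $s=a$ and $s=a+L$, and extend periodically. As the transition intervals shrink, (9) gives
$$E_1(v)\ge\int\big[S(a+L,g)-S(a,g)\big]d\bar\mu_a-\epsilon L. \tag{10}$$

For continuous $\psi$ on $[-4,4]$ and $\eta>0$, consider the continuous function
$$S^\eta(s,g)=\min_{|\alpha|\le4}\{\psi(\alpha)+c_{a-\eta,s}(\alpha,g)\},\qquad s>a-\eta .$$
Appending a jump shows that its oscillation in $g$ is at most $\kappa(s)$. Appending a segment of slope $\beta$ shows that, in distributions,
$$S^\eta_s+\beta S^\eta_g\le\beta^2+(g-F)^2\qquad\text{for every }\beta\in\mathbb R.$$
Mollify, optimize over $\beta$, and multiply by a factor increasing to one to restore the oscillation bound. This gives (10) for $S^\eta$ with $\epsilon=0$. Since $S^\eta(a,g)\le\psi(g)+25\eta$, letting $\eta\to0$ gives
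$$E_1(v)\ge\int\Big[\min_{|\alpha|\le4}\{\psi(\alpha)+c_{a,a+L}(\alpha,g)\}-\psi(g)\Big]d\bar\mu_a(g).$$

By Kantorovich duality for a continuous cost on a compact square, $E_1(v)\ge\int c_{a,a+L}\,d\pi$ for some probability measure $\pi$ with both marginals $\bar\mu_a$. Take a stationary Markov chain $(t_k)$ whose consecutive pairs have law $\pi$. Join $t_k$ to $t_{k+1}$ on $[a+kL,a+(k+1)L]$ by a measurably selected optimal path. The resulting stationary path $G$ has mean energy at most $\int c_{a,a+L}\,d\pi$ per period. By averaging,
$$E(v)\ge wE_1(v)\ge w\mathcal A.$$
So $v_\nu$ is a minimizer.

If $v$ is any minimizer, equality holds throughout, and $G$ has law $\mathbb P_\nu$. It is continuous at $a$ because $a\notin\Sigma$. Also $t_0=G(a)$ almost surely, since otherwise the adjacent pieces would pay for cuts that $G$ does not have. Hence $\bar\mu_a$ is the law of $G(a)$ under $\mathbb P_\nu$ for almost every $a$.

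*Step 4: uniqueness.* Let $v$ be a minimizer. Use $\epsilon B$ in place of $B$, where $B\perp\nabla s$. By orthogonality on the rectangles and the strict bound on the bends, $P$ has oscillation at most $(1+C_1\epsilon^2)\nu$ for small $\epsilon$. The constant does not depend on the admissible function $S$.

Multiplying $\nu$ by a factor larger than one increases $E$ by at most that factor, since dividing a test field by it returns the field to $K$. Apply (8) with the larger penalty and take the supremum over $S$:
$$(1+C_1\epsilon^2)\,w\mathcal A\ge w\mathcal A-\epsilon\int\operatorname{div}B\Big(\int b\,d\mu_x\Big)dx-O(\epsilon^2).$$
Since $\epsilon$ may have either sign, the integral vanishes.

Take $B=\chi\nabla^\perp s$, with $\nabla^\perp$ the rotated planar gradient, and $B=\chi e_j$ for $j\ge3$, where $\chi\in C_c^1(\mathcal X)$. In the coordinates $(s,y,x_3,\dots,x_d)$, we conclude that $\mu_x$ depends only on $s$. It therefore equals $\bar\mu_{s(x)}$, the law of $G(s(x))$. This law is supported in $[-1,1]$, so $\vartheta$ is the identity on the support of $D_tv(x,\cdot)$. Thus $v=v_\nu$. ∎

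## Appendix D. Proofs of the main results

**Proof of Theorem 1.** Proposition C and Lemma B.5 give uniqueness and the properties of $\omega$.

If $\omega=m/n$, sort the $n$ paths of Lemma B.4(2) pointwise. The sorted functions are $L$-periodic, piecewise smooth and strictly ordered. Composing them with $s$ and dividing by $z$ gives $u_1,\dots,u_n$.

Suppose $\omega$ is irrational, and fix $(x,t)$. By Lemma B.3, at most one ground path is cut at $s(x)$, and at most one other takes the value $z(x)t$ there. Since $\mathbb P_\nu$ has no atoms, dominated convergence shows that $v_\nu$ is continuous. By Lemma B.4(3), it is locally constant outside a closed null set. It is not constant, so $Dv_\nu=D^cv_\nu\ne0$ and $v_\nu\notin C$.

Choose $\nu_j$ with $\omega(\nu_j)$ rational and tending to $\omega(\nu)$. The functions $v_{\nu_j}$ lie in $C$. Their total variations are bounded, because ground paths have uniformly bounded values and slopes and at most one cut per period. The computation in Step 1 and (7) give, at penalty $\nu$,
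$$E(v_{\nu_j})\le w\mathcal A(\nu)+w(\nu-\nu_j)(\omega(\nu_j)-\omega(\nu))\longrightarrow E(v_\nu).$$
So the infima over $C$ and $\bar C$ agree. By uniqueness, the first is not attained. ∎

**Proof of Corollary 1.** Fix a penalty $\nu_*$ with irrational $\omega$ in the model of Appendix C. Start with the unit cube carrying $f=1\{x_1>1/2\}$. Add copies of the ring model scaled by factors $r_k$ that decrease geometrically. Give them disjoint closures, away from the closed cube, and let them accumulate only at one point of $\bar S_f$ on the cube's boundary.

Use density $c_0$ on the cube and $c_0\rho$ on each copy, with $c_0$ chosen to give total mass one. On copy $k$, multiply $f$ by $(\nu r_k/(c_0\nu_*))^{1/2}$.

The Dirichlet energies are $O(r_k^{d-1})$, so Assumption 1 holds. A set at positive distance from $S_f$ meets only finitely many copies, so Assumption 2 holds. At $\lambda_k=r_k^{-2}$, the functional on copy $k$ rescales to a multiple of the functional with parameters $(1,\nu_*)$. The program splits between this copy and its complement, so a solution would contradict Theorem 1. ∎

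**Proof of Theorem 2.** Let $\omega=m/n$. The $n$ paths have altogether $m$ distinct cuts in each site. By Lemma B.3, at each cut the lowest path becomes the highest. Every $u_i$ therefore jumps strictly upward at each of these $m$ cuts, and nowhere else. Each $u^\theta$ is one of the $u_i$. For even $n$, we have $v_\nu=1/2$ between $u_{n/2}$ and $u_{n/2+1}$.

Now let $\omega$ be irrational. Define $M$ so that $M(s)-M(a)$ is the expected number of cuts in $(a,s]$. It is continuous, nondecreasing and locally constant outside $\Sigma$, and it increases by $\omega$ across each site.

For $a\in\Sigma$, let $g^a$ be the unique ground path cut at $a$, and let $a^+$ be its next cut. By compactness, $g^a\in\Omega$ depends continuously on $a$. Lemma B.3 gives $M(a^+)-M(a)=1$ and
$$\mathbb P_\nu\big(G(s)>g^a(s)\big)=M(s)-M(a)\qquad(a<s<a^+).$$

Put $\alpha(s)=\min\{a:M(a)=M(s)-\theta\}$. This point belongs to $\Sigma$ and is a limit from the left of points of $\Sigma$. On the first rectangle, where $z=1$, it follows that
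$$u^\theta=g^{\alpha(s)}(s).$$

The function $\alpha$ is monotone and takes infinitely many values on $J$. Its values lie in $\Sigma$, which contains no interval, so it has infinitely many jumps. At such a jump $s$, both points $\alpha(s\pm)$ satisfy $M=M(s)-\theta$. The one-sided limits of $u^\theta$ are therefore $g^{\alpha(s-)}(s)$ and $g^{\alpha(s+)}(s)$, which differ by Lemma B.3. Each jump contributes a cross-section of measure $w$ to $S_{u^\theta}$. ∎
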